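# The Sharp Threshold of Greedy Exclusion in Graph Canonical Correlation Analysis and Planted Clique Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph canonical correlation analysis (gCCA) finds correlated sets of variables by repeatedly excluding the row or column with the smallest mean from a thresholded cross-correlation matrix. On a graph, the same rule is minimum-degree peeling. Existing guarantees for this algorithm are only sufficient conditions. We determine its exact threshold. Consider a $k\times k$ block of standardized mean $\mu$ in a $p\times p$ matrix of independent, finitely valued noise. The algorithm retains a positive fraction of the block while discarding almost all other variables if $k\mu/\sqrt p$ exceeds a universal constant $\kappa_*$. Below $\kappa_*$, no stopping rule achieves this. The constant is defined through the inverse first-passage problem for Brownian motion, and we prove that $0.61\le\kappa_*\le0.94$. The threshold therefore lies strictly between those of message passing and of the spectral method. As a consequence, the algorithm of Feige and Ron finds planted cliques of size $0.95\sqrt p$ with probability tending to one. For Gaussian data with $n\gg p^{3/2}$, we obtain the critical sample size of the gCCA exclusion process, including its constant.

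## 1 Introduction

Canonical correlation analysis measures the association between two sets of variables. When the sets are large, the first task is to determine which variables take part in it. Park et al. (2025) treat this as a search for a dense block in the thresholded matrix of absolute sample cross-correlations. Their greedy algorithm excludes the row or column with the smallest mean, updates the means, and repeats. Park, Ye and Chen (2026) use a similar process for screening.

For $p$ variables on each side and a $k\times k$ block of correlations of size $\rho$, the guarantee of Park et al. (2025) requires $n\gtrsim\rho^{-2}(\log p+p^2/k^2)$ samples. At that sample size, every correlation in the block is already significant by itself. The purpose of using graph structure is to find blocks whose entries are not, so the main question is how weak the signal can be.

This question has been open even for planted cliques. Greedy exclusion is a classical method for finding dense subgraphs (Charikar, 2000). Feige and Ron (2010) proved that, with a reinsertion pass, it finds a clique of size $C\sqrt p$ in $G(p,1/2)$ with probability $2/3$ when $C$ is large. Their experiments suggested that it needs a smaller constant than the spectral method. Dekel, Gurel-Gurevich and Peres (2014) asked whether its failure probability tends to zero, and gave a different algorithm with constant $1.261$. Gheissari, Jagannath and Xu (2023) analyzed the same peeling process and obtained failure probability $\epsilon$ with $C$ depending on $\epsilon$.

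There are two standard benchmarks. The leading eigenvector becomes informative at $k=\sqrt p$, and message passing succeeds above $k=\sqrt{p/e}$ (Deshpande and Montanari, 2015). Slower algorithms reach smaller constants (Alon, Krivelevich and Sudakov, 1998; Kunisky and Mao, 2026).

We show that greedy exclusion has a sharp threshold, which is the same for matrices and graphs and for every finitely valued noise law. It lies strictly between the two benchmarks. This confirms the observation of Feige and Ron and answers the question of Dekel et al. The main difficulty is that every exclusion depends on all earlier ones. We prove that, up to a common shift, the row and column means nevertheless behave like independent Brownian motions.

Several ingredients come from earlier work. Switchings are a standard tool for matrices with given margins (McKay, 1985), and Feige and Ron used martingales to study peeling. Brownian particle systems with removal of the extreme particle have known free boundary limits (Carinci et al., 2016; Atar, 2020), which Klump (2023) related to the inverse first-passage problem.

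Section 2 defines the model, the constant and the algorithms. Section 3 contains the main results, Section 4 applies them to sample correlations, and Section 5 discusses their limits. The Supplementary Materials prove the lemmas and Theorem 4.

## 2 Methods

### 2.1 Data structure

We observe weights $M_{ij}$ for $i\in V_1$ and $j\in V_2$, where $|V_1|=|V_2|=p$. There are unknown sets $I_a\subset V_a$ of size $k$. Their vertices are *planted*, and the others are *null*. For a side $a\in\{1,2\}$, write $\bar a$ for the other side. We treat two models together.

- In the *bipartite model*, $V_1$ and $V_2$ are disjoint sets of rows and columns, and $M_{ji}$ means $M_{ij}$.
- In the *graph model*, $V_1=V_2$, $I_1=I_2$, and $M$ is symmetric with zero diagonal.

Pairs in $I_1\times I_2$ and diagonal pairs are *fixed*. All other pairs are *free*. Limits are taken as $p\to\infty$, and "whp" means with probability tending to one. We write $\|\cdot\|$ for the operator norm, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$.

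### 2.2 Background

Let $Z$ be a standard Brownian motion with $Z(0)=0$. For $b:[1,\infty)\to[-\infty,\infty]$, put
$$G_b(u)=\mathbb P\Big\{\inf_{1\le s\le u}\big(Z(s)-b(s)\big)>0\Big\}.$$
Since $Z(1)$ is independent of the later increments, the infimum, when finite, has a density bounded by $(2\pi)^{-1/2}$. In particular, $>$ may be replaced by $\ge$.

We use Theorems 2.3, 2.5 and 8.2 of Ekström and Janson (2016), applied to the survival function $\min(1,1/u)$. They state that exactly one upper semicontinuous function $\beta$ satisfies
$$G_\beta(u)=1/u\qquad\text{for all }u\ge1,\tag{1}$$
and that $\beta$ is continuous on $(1,\infty)$. Note that $\beta(1)=-\infty$.

### 2.3 The threshold constant

Write $s\phi$ for the function $s\mapsto s\phi(s)$. A nonincreasing, right-continuous function $\phi:[1,\infty)\to[0,1]$ is *$\kappa$-admissible* if
$$\phi(u)\le G_{\beta-\kappa s\phi}(u)\qquad\text{for all }u\ge1.\tag{2}$$
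Define
$$\sigma(\kappa)=\sup\{\phi(\infty):\phi\text{ is }\kappa\text{-admissible}\},\qquad \kappa_*=\inf\{\kappa:\sigma(\kappa)>0\}.$$
The function $\sigma$ is nondecreasing.

Here $1/u$ represents the fraction of all vertices that remain, and $\phi(u)$ the fraction of planted vertices that remain. The term $\kappa s\phi$ is the support that the remaining planted vertices give one another.

### 2.4 Estimation

*Greedy algorithm.* Start with active sets $S_a(0)=V_a$, and let $m_a(t)=|S_a(t)|$. The score of $i\in S_a(t)$ is
$$\bar M_i(t)=\frac1{m_{\bar a}(t)}\sum_{j\in S_{\bar a}(t)}M_{ij}.$$
At step $t$, exclude the active vertex $j_t$ of smallest score, breaking ties by a fixed order. Continue until one side is empty. This is the exclusion rule of Park et al. (2025) in the bipartite model, and minimum-degree peeling in the graph model. Put
$$\phi_a(t)=\frac{|S_a(t)\cap I_a|}{k},\qquad u_a(t)=\frac p{m_{\bar a}(t)},\qquad t_\delta=\min\{t:\min_a m_a(t)\le\delta p\}.$$
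Thus $\phi_a(t)$ is the sensitivity of the active set on side $a$.

*Completion.* Stop at $t_\delta$. Let $y$ be the entrywise absolute value of a leading right singular vector of the active submatrix, padded with zeros. Let $\widehat I_1$ index the $k$ largest entries of $My$. Then, alternating sides for $2\lceil\log_2k\rceil+2$ rounds, let $\widehat I_{\bar a}$ be the $k$ vertices with the largest total weight to $\widehat I_a$.

*Feige–Ron algorithm.* In a graph, run the greedy algorithm until the active set is a clique. Then examine the excluded vertices in reverse order, adding each one that is adjacent to the whole current clique.

## 3 Theoretical Properties of the Greedy Algorithm

### 3.1 Assumptions

**Assumption 1.** The free weights are independent of one another, apart from symmetry, and of the fixed weights. Their common law $\nu$ does not depend on $p$. It has finite support $\mathcal A$, mean $0$ and variance $1$.

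**Assumption 2.** We have $k\to\infty$, $k\le p/\log^3p$, and $k\mu/\sqrt p\to\kappa\in(0,\infty)$. The matrix $B=(M_{ij}-\mu)_{i\in I_1,j\in I_2}$ satisfies $\|B\|=o_P(\sqrt p/\log p)$, and its row and column sums are uniformly $o_P(\sqrt p)$.

Centering and scaling the weights does not change the exclusion order. The conditions on $B$ hold when the block has independent bounded weights of mean $\mu$. The planted clique model has weights $\pm1$, $\mu=1$ and $k/\sqrt p\to\kappa$. We write $W$ for the matrix equal to $M$ on free pairs and to $0$ on fixed pairs.

### 3.2 Theoretical results

Both assumptions are in force throughout this subsection. The first lemma removes the dependence created by the exclusions.

**Lemma 1.** *There are random shifts $\Gamma_a(t)$ with the following property. For each $\delta\in(0,1)$ there are continuous paths $Z_i$ on $[1,2/\delta]$, defined on an enlarged probability space, such that*
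$$\sqrt p\,\bar M_i(t)-\Gamma_a(t)=Z_i(u_a(t))+\kappa u_a(t)\phi_{\bar a}(t)\mathbf 1\{i\in I_a\}\tag{3}$$
*for all $t\le t_\delta$ and $i\in S_a(t)$. For $J=I_a$ and for $J=V_a\setminus I_a$, the empirical law of $(Z_i)_{i\in J}$ converges in probability to the law of $Z$. Moreover, $\bar M_i(t)=o_P(1)$ uniformly over $t\le t_\delta$ and active null vertices $i$.*

We record two consequences. The functional $z\mapsto\inf_{[1,u]}(z-b)$ is 1-Lipschitz in the supremum norm. The density bound of Section 2.2 therefore gives the following, with an error of at most twice the Prokhorov distance in Lemma 1.

**(U)** The fraction of $i\in J$ with $\inf_{[1,u]}(Z_i-b)>0$ is $G_b(u)+o_P(1)$, uniformly over $u\le 2/\delta$ and over *all* functions $b$. The same holds with $\ge$ in place of $>$.

In particular, $b$ may depend on the data. Define $b_a(t)=\sqrt p\,\bar M_{j_t}(t)-\Gamma_a(t)$. The exclusion rule gives the second consequence.

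**(S)** A vertex of $V_a$ is active at step $t$ if the right side of (3) exceeds $b_a$ at all steps up to $t$. It is active only if the right side is at least $b_a$ at all those steps.

The next lemma is a form of the variation-diminishing property (Karlin, 1968). For bounded nonincreasing functions, write $f\succ g$ if $f(z)<g(z)$ implies $f\le g$ on $[z,\infty)$.

**Lemma 2.** *The relation $f\succ g$ is preserved by pointwise limits and by convolving both functions with the same Gaussian density. It implies $\min(f,c)\succ\min(g,c')$ whenever $c\ge c'$.*

To apply the lemma, consider a Brownian motion killed below a barrier at finitely many times. Its tail function $z\mapsto\mathbb P\{\text{alive at }u,\ Z(u)>z\}$ evolves by Gaussian convolution and by truncation at the surviving mass. Hence $\succ$ persists between constant multiples of two such tail functions, provided that the first always has at least as much mass as the second.

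The third lemma shows that the algorithm keeps the two sides in balance.

**Lemma 3.** *For each $\delta\in(0,1)$, $\max_{t\le t_\delta}|m_1(t)-m_2(t)|=o_P(p)$.*

We can now state the main result.

**Theorem 1.** *Let $\epsilon>0$.*

*(i) For every sequence $\delta_p\to0$, whp $\max_a\phi_a(t_{\delta_p})\le\sigma(\kappa)+\epsilon$.*

*(ii) For every fixed $\delta\in(0,1)$, whp $\min_a\phi_a(t_\delta)\ge\sigma(\kappa-)-\epsilon$.*

If $\kappa>\kappa_*$, stopping at $t_\delta$ with $\delta\to0$ slowly gives specificity tending to one and sensitivity bounded away from zero. The sensitivity converges to $\sigma(\kappa)$ at every continuity point of $\sigma$.

If $\kappa<\kappa_*$, part (i) with $\delta_p=\sqrt{k/p}$ gives
$$\max_t\frac{|S_a(t)\cap I_a|}{|S_a(t)\cup I_a|}\to0\quad\text{in probability}.$$
Thus every stopping rule fails, whichever objective function or tuning parameter it uses.

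**Proof sketch.** The null vertices are removed at a known rate, which forces the exclusion level to converge to $\beta$. Every limit of the sensitivity is then admissible. Conversely, the sensitivity cannot fall below a suitably rescaled admissible function of a weaker signal.

**Proof.** Every subsequence has a further subsequence along which Lemmas 1 and 3 hold almost surely for $\delta=1/2,1/3,\ldots$. We may therefore argue deterministically and pass to further subsequences freely.

*Step 1: the boundary.* Put $v_t=2p/(m_1(t)+m_2(t))$. By Lemma 3, $u_a(t)=v_t+o(1)$ uniformly for $t\le t_\delta$. Move the value $Z_i(u_a(t))$ to time $v_t$, and absorb $\kappa(u_a(t)-v_t)\phi_{\bar a}(t)$ into the planted paths. By tightness, the empirical laws still converge.

Regard $b_a$ as the function equal to $b_a(t)$ at $v_t$ and to $-\infty$ elsewhere. Regard $\phi_a$ as a right-continuous step function of $v_t$. By (U) and (S), locally uniformly in $u$,
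$$G_{b_a}(u)=1/u+o(1),\qquad \phi_a(u)=G_{b_a-\kappa s\phi_{\bar a}}(u)+o(1).\tag{4}$$

By compactness of hypographs, there is, along a subsequence, an upper semicontinuous $b$ such that

- (H1) $\limsup b_a(s_p)\le b(s)$ whenever $s_p\to s$;
- (H2) for each $s$, some sequence $s_p\to s$ has $b_a(s_p)\to b(s)$.

For continuous $z$ and $u<u'$, these properties give
$$\limsup\inf_{[1,u']}(z-b_a)\le\inf_{[1,u]}(z-b)\le\liminf\inf_{[1,u]}(z-b_a).$$
Fatou's lemma and (4) yield $1/u'\le G_b(u)\le1/u$. Thus $b=\beta$ by uniqueness in (1).

*Step 2: proof of (i).* By Helly's theorem, we may assume that $\max_a\phi_a$ converges to a nonincreasing, right-continuous $\phi$ at its continuity points. Fix $u<u'$, with $u'$ a continuity point. For $1<s\le u$ and $s<s'<u'$, property (H2) at $s'$ gives, for every continuous $z$,
$$\limsup\ \inf_{r\in[1,u']}\{z(r)+\kappa r\phi_{\bar a}(r)-b_a(r)\}\le z(s')+\kappa s'\phi(s)-\beta(s').$$
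Let $s'\downarrow s$, use the continuity of $\beta$, and minimize over $s$. Fatou's lemma and (4) give $\phi(u')\le G_{\beta-\kappa s\phi}(u)$. Letting $u'\downarrow u$ shows that $\phi$ is $\kappa$-admissible.

The upper limit of the sensitivity at $t_{\delta_p}$ is at most $\phi(u)$ for every $u$. It is therefore at most $\phi(\infty)\le\sigma(\kappa)$.

*Step 3: proof of (ii).* Let $\kappa'<\kappa$, and let $\psi$ be $\kappa'$-admissible with $\psi(\infty)>0$. Fix $\theta\in[\kappa'/\kappa,1)$ and $U<\infty$. We claim that, for large $p$, both sides satisfy $\phi_a(t)\ge\theta\psi(v_t)$ whenever $v_t\le U$.

Otherwise, let $t$ be the first step at which this fails, say on side $a$. Before that step, $\kappa\phi_{\bar a}\ge\kappa'\psi$. One step changes $\phi_a$ by at most $1/k$, so (4) gives
$$\phi_a(t)\ge G_{b_a-\kappa's\psi}(v_t)-o(1).\tag{5}$$
Pass to a subsequence on which $v_t\to u$ and one of the following two cases always holds.

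If $v_t\ge u$, use (H1) and the lower semicontinuity of $\psi$. The lower limit of the right side of (5) is at least $G_{\beta-\kappa's\psi}(u)\ge\psi(u)$, and $\psi(u)\ge\psi(v_t)$.

If $v_t<u$, replace $\psi(u)$ by $\psi(u-)$ and apply the same argument on $[1,u]$. The modified barrier is left-continuous at $u$. The lower limit is therefore at least $\lim_{r\uparrow u}G_{\beta-\kappa's\psi}(r)\ge\psi(u-)=\lim\psi(v_t)$.

In both cases $\phi_a(t)\ge\psi(v_t)-o(1)$, which contradicts $\phi_a(t)<\theta\psi(v_t)$. This proves the claim. Finally, let $\theta\uparrow1$ and optimize over $\psi$ and $\kappa'$. $\square$

The next theorem locates the constant.

**Theorem 2.** $\;e^{-1/2}<0.61\le\kappa_*\le0.94$.

**Proof.** *Step 1: an upper bound on $\beta$.* We compare $\beta$ with a square-root boundary (Breiman, 1967). Fix $a>0$, let $\omega(x)=xe^{(1-x^2)/2}$, and put
$$\widetilde T(u,z)=\frac1u\,\omega\Big(\max\Big\{1,\frac{z+a}{\sqrt u}\Big\}\Big).$$
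For $x=(z+a)/\sqrt u>1$, we have $-\partial_z\widetilde T=u^{-3/2}(x^2-1)e^{(1-x^2)/2}$. This solves the heat equation and vanishes at $x=1$. Hence $\widetilde T$ is the tail function of a Brownian motion started from this density at time $1$ and killed at $\sqrt u-a$. Its mass is $1/u$. Let $T$ be the tail function of $Z$ killed at $\beta$, which also has mass $1/u$.

For $c>1$, we have $c\widetilde T(1,\cdot)\succ T(1,\cdot)=\bar\Phi$. Indeed, the logarithm of their ratio is positive for $z\le1-a$. It is concave for $z\ge1-a$, since $(\log\omega)''\le-1\le(\log\bar\Phi)''$.

Restrict both barriers to dyadic grids in $[1,u_0]$. As the mesh tends to zero, the tail functions converge, and both masses converge uniformly to $1/u$. Apply Lemma 2, pass to the limit, and let $c\downarrow1$. This gives $\widetilde T(u_0,\cdot)\succ T(u_0,\cdot)$.

Suppose that $\beta(u_0)>\sqrt{u_0}-a$. At $z=\beta(u_0)$ we have $\widetilde T<1/u_0=T$, and to the left of this point $\widetilde T\le 1/u_0=T$. Thus $\widetilde T(u_0,z)\le T(u_0,z)\le\bar\Phi(z/\sqrt{u_0})$ for all $z$. Further killing only lowers $\widetilde T$, so
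$$\omega(x)/u\le\bar\Phi(x-a/\sqrt u)\qquad\text{for all }x\ge1,\ u\ge u_0.$$
This inequality fails in each of the following cases.

- For $a=1.65$, $u=2$ and $x=1.5$, the left side exceeds $0.40$ and the right side is below $0.37$.
- For $a=1.56$, $u=4$ and $x=2.5$, the left side exceeds $0.045$ and the right side is below $0.043$.
- For $a=1.49$, $x=2\sqrt u/a$ and $u\to\infty$, the ratio of the two sides tends to $4/(a^2e^2\Phi'(1))>1.007$.

Hence $\sqrt u-\beta(u)$ is at least $1.65$ on $[1,2]$, at least $1.56$ on $[2,4]$, and at least $1.49$ on $[4,\infty)$. With $h=1.34$ and $\epsilon_0=0.0003$, this gives
$$\beta(u)+h+\epsilon_0\le\sqrt u\,\Big(1-\frac{h^2}{6u}\Big)\qquad(u\ge1).\tag{6}$$

*Step 2: an admissible function for $\kappa=0.94$.* The probability that $Z(s)>-h-\theta s$ throughout $[0,u]$ is
$$\psi_\theta(u)=\Phi\Big(\frac{\theta u+h}{\sqrt u}\Big)-e^{-2h\theta}\,\Phi\Big(\frac{\theta u-h}{\sqrt u}\Big).$$
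We have $2\Phi(x)-1\ge\sqrt{2/\pi}\,(x-x^3/6)$ for $x\ge0$, and $\kappa h\sqrt{2/\pi}>1$. So (6) gives $\kappa u\psi_0(u)\ge\beta(u)+h+\epsilon_0$. Also,
$$\partial_\theta\psi_\theta(u)=2he^{-2h\theta}\,\Phi\big((\theta u-h)/\sqrt u\big)>0.$$
For $u\ge100$ and small $\theta\ge0$, this derivative exceeds $1/\kappa$, because $2h\kappa\Phi(-0.134)>1.1$.

Choose a small $\theta\in(0,\epsilon_0/100)$. Then $\beta(u)-\kappa u\psi_\theta(u)\le-h-\theta u$ for all $u\ge1$. Therefore $\psi_\theta$ satisfies (2), and $\psi_\theta(\infty)=1-e^{-2h\theta}>0$.

*Step 3: the lower bound.* Put $\ell=\log u$ and $z=\Phi^{-1}(1/u)$. Consider the shift equal to $3s/4$ on $[0,1]$ and to $3\sqrt s/4$ on $[1,u]$. Its Cameron–Martin norm is $d=\frac34\sqrt{1+\ell/4}\le(13+\ell)/16$. The Neyman–Pearson lemma gives
$$Q(u):=G_{\beta-3\sqrt s/4}(u)\le\Phi(z+d).$$
We claim that
$$\log(\sqrt u\,Q(u))<0.205<\log(0.75/0.61)\qquad(u\ge1).\tag{7}$$

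For $z\ge0.5$, this follows from $\ell/2<0.19$.

For $z\le-5$, we have $\ell\ge15$. Hölder's inequality for the likelihood ratio, with exponent $\sqrt{2\ell}/d$, gives $\log Q\le-\ell+d\sqrt{2\ell}-d^2/2$. Since $d\sqrt{2\ell}\le3(\ell+2)/(4\sqrt2)$, the left side of (7) is at most $0.78-0.0399\ell<0.19$.

For $-5\le z\le0.5$, put $L=\log\Phi$. The left side of (7) is at most
$$F(z)=L(y(z))-\tfrac12L(z),\qquad y(z)=z+\frac{13-L(z)}{16}.$$
On this interval $0\le y'\le1$ and $y''\ge0$. Together with $L'>0$ and $-1<L''<0$, this gives $F''\ge-1$. So $F$ exceeds its maximum over a grid of mesh $1/2$ by at most $1/32$. To three decimals, the grid values are as follows.

| $z$ | 0.5 | 0 | −0.5 | −1 | −1.5 | −2 | −2.5 | −3 | −3.5 | −4 | −4.5 | −5 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $F$ | .089 | .128 | .158 | .168 | .156 | .124 | .080 | .033 | −.003 | −.015 | .011 | .089 |

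All are below $0.17$, which proves (7).

Now let $\phi$ be $0.61$-admissible. Suppose that $u_0=\inf\{u:0.61\phi(u)>0.75/\sqrt u\}$ is finite. Then $u_0>1$, and by monotonicity $0.61\phi(s)\le0.75/\sqrt s$ on $[1,u_0]$. By (2) and (7), $0.61\phi(u_0)\le0.61Q(u_0)<0.75/\sqrt{u_0}$. Monotonicity extends this strict inequality beyond $u_0$, a contradiction. Hence $\phi(\infty)=0$, and $\sigma(0.61)=0$. $\square$

Above the threshold, the retained part of the block determines all of it.

**Theorem 3.** *Suppose that $\kappa>\kappa_*$.*

*(i) If $\delta\to0$ sufficiently slowly, the completion returns $(I_1,I_2)$ whp.*

*(ii) In the planted clique model, the Feige–Ron algorithm returns the planted clique whp. In particular, this holds when $k/\sqrt p\to0.95$.*

**Proof.** Put $c=\sigma(\kappa-)/2>0$. Let $\delta\to0$ so slowly that $\delta p\ge k$ and, whp, $\phi_a(t_\delta)\ge c$ and $m_a(t_\delta)\le2\delta p$. The sub-Gaussian tail bound for operator norms and a union bound give, whp,
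$$\max_{|S|,|S'|\le2\delta p}\|W_{S\times S'}\|\le C\sqrt{p\delta\log(e/\delta)}=o(\sqrt p).\tag{8}$$

*(i)* Write $M=\mu\mathbf 1_{I_1}\mathbf 1_{I_2}^\top+E$. By Assumption 2, the submatrices of $E$ also satisfy the $o(\sqrt p)$ bound in (8). The rank-one part of the active submatrix has norm at least $ck\mu$. Singular vector perturbation therefore gives $\langle y,\mathbf 1_{I_2}\rangle\ge\sqrt{ck}/2$.

Suppose that $\widehat I_1$ misses $e$ planted vertices, and pair them with its $e$ null vertices. Within each pair, the entries of $Ey$ differ by at least $\mu\sqrt{ck}/2$. Summing squares gives $ek\mu^2=o(p)$, so $e=o(k)$.

Next, suppose that $\widehat I_a$ has $e\le k/2$ errors. The total weights to $\widehat I_a$ are the sum of three terms.

- The first is $\mu(k-e)\mathbf 1_{I_{\bar a}}$.
- The second is the noise from $\mathbf 1_{I_a}$. It is uniformly $o(\sqrt p)$, by Hoeffding's inequality and Assumption 2.
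- The third is the noise from $\mathbf 1_{\widehat I_a}-\mathbf 1_{I_a}$. Its squared norm on any $2k$ coordinates is at most $e\cdot o(p)$.

The same pairing shows that the next estimate has at most $e\cdot o(1)\le e/2$ errors. This proves (i).

*(ii)* Let $K_t$ and $N_t$ be the sets of active planted and active null vertices, and put $d_i=\sum_{l\in K_t\cup N_t}M_{il}$. Let $\mathcal F_t$ record the exclusions so far, all weights at excluded vertices, and the current degrees. Given $\mathcal F_t$, the free active edges are uniformly distributed subject to these degrees.

For distinct $j,j'\in N_t$, let $D$ be the set of other active vertices $l$ with $M_{lj}\ne M_{lj'}$. Uniformity has the following consequence.

**(E)** Given $\mathcal F_t$ and $D$, the signs $(M_{lj})_{l\in D}$ are uniformly arranged with sum $(d_j-d_{j'})/2$.

We first show that, for fixed $\delta$,
$$\max_{t\le t_\delta}\ \max_{j\in N_t}\Big|\sum_{i\in K_t}M_{ij}\Big|=o_P(k).\tag{9}$$
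By (E) and Hoeffding's inequality for sampling without replacement, whp all $t,j,j'$ with $D\neq\emptyset$ satisfy
$$\Big|\sum_{i\in K_t}(M_{ij}-M_{ij'})\Big|\le\frac{k|d_j-d_{j'}|}{|D|}+k^{2/3}.$$
The bound $\|W\|\le C\sqrt p$, which holds whp, gives
$$\sum_{j'}\Big(\sum_{l\in K_t\cup N_t}W_{lj}W_{lj'}\Big)^2\le Cp^2,\qquad\sum_{j'}\Big(\sum_{i\in K_t}W_{ij'}\Big)^2\le Cpk.$$
So for each $t$ and $j$, some $j'\in N_t$ has $|D|\ge\delta p/3$ and $\sum_{i\in K_t}M_{ij'}=O(\sqrt k)$. The last assertion of Lemma 1 gives $d_j-d_{j'}=o(p)$, and (9) follows. From now on, let $\delta\to0$ slowly enough that (9) still holds.

Put $\eta=c/8$, and let $t^*$ be the first step with $|N_t|\le\eta k$. For planted $i$, let $Y_i(t)$ be the average of $M_{ij}$ over $j\in N_t$, stopped when $i$ is excluded. If $j_t$ is null, it has minimum degree, so (E) gives $\mathbb E(M_{ij_t}\mid\mathcal F_t)\le Y_i(t)$. Thus $Y_i$ is a submartingale with increments $O(1/|N_t|)$. This step follows the idea of Feige and Ron (2010).

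By Doob's inequality, the probability that $|N_t|Y_i(t)<-\eta k$ at some step with $r\le|N_t|\le2r$ is at most $Cr/k^2$. Call $i$ *bad* if this happens at some step in $[t_\delta,t^*]$, and *good* otherwise. Summing over dyadic $r\le\delta p$ shows that only $o_P(k)$ vertices are bad.

For $t_\delta\le t<t^*$, the average of $d_j$ over $N_t$ is $o(\sqrt p)$ by (8). As long as no good vertex has been excluded after $t_\delta$, every good active vertex has $d_i\ge|K_t|-1-\eta k\ge ck/2$. Therefore no good vertex is excluded, and $|K_{t_\delta}\setminus K_{t^*}|=o_P(k)$. In particular, (9) extends to $t\le t^*$.

After $t^*$, and until another planted vertex is excluded, null vertices have $d_j\le(\eta+o(1))k$ and planted vertices have $d_i\ge(c-\eta-o(1))k$. So all remaining null vertices are excluded first.

By (9), each null vertex has a nonneighbor in $K_t$ whenever it is active. The removal phase therefore ends exactly at $K_{t^*}$. By reverse induction, the current clique is $K_{t+1}$ when the reinsertion pass examines $j_t$. The pass thus accepts every planted vertex and rejects every null vertex. $\square$

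## 4 Application to Cross-Correlation Matrices

Consider $n$ independent observations of a Gaussian vector $(X,Y)\in\mathbb R^p\times\mathbb R^p$, where $X$ and $Y$ each have identity covariance. Suppose that $|\operatorname{Corr}(X_i,Y_j)|=\rho$ on $I_1\times I_2$, with arbitrary signs, and that all other cross-correlations vanish. Let $R_{ij}$ be the sample correlations.

Let $w$ be a nonconstant, nondecreasing step function on $[0,\infty)$ with finitely many steps. Examples are the indicator $\mathbf 1\{x>\tau\}$ and any finite rounding of the truncated value $x\mathbf 1\{x>\tau\}$ used in gCCA. For $\xi\sim N(0,1)$, put
$$M_{ij}=\frac{w(\sqrt{n-1}\,|R_{ij}|)-\mathbb Ew(|\xi|)}{\operatorname{sd}w(|\xi|)},\qquad \mu_w(\theta)=\frac{\mathbb Ew(|\theta+\xi|)-\mathbb Ew(|\xi|)}{\operatorname{sd}w(|\xi|)}.$$

**Theorem 4.** *Suppose that $k/\sqrt p\to c_0\in(0,\infty)$, $\sqrt n\,\rho\to\theta\in(0,\infty)$ and $n/p^{3/2}\to\infty$. Then Theorems 1 and 3(i) hold for $M$ with $\kappa=c_0\,\mu_w(\theta)$.*

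The function $\mu_w$ is continuous and strictly increasing. When $c_0\mu_w(\infty)>\kappa_*$, the critical sample size is therefore
$$n_*=\theta_*^2/\rho^2,\qquad\text{where }c_0\,\mu_w(\theta_*)=\kappa_*.$$
In this regime, the condition of Park et al. (2025) is of order $p/\rho^2$, and testing the entries separately requires order $\log p/\rho^2$.

For example, take $k\sim\sqrt p$ and $w(x)=\mathbf 1\{x>2\}$. Then $\mu_w(\sqrt{1.1})<0.61$ and $\mu_w(\sqrt{1.7})>0.94$, so $1.1/\rho^2<n_*<1.7/\rho^2$. At $n=1.7/\rho^2$, greedy exclusion with completion recovers the block exactly, although fewer than a quarter of its entries pass the cutoff.

## 5 Discussion

Greedy exclusion has one threshold for matrices and graphs. Its limiting sensitivity depends on the model only through $k\mu/\sqrt p$. This also gives a criterion for the cutoff in gCCA: it should maximize $\mu_w(\theta)$.

The results have four limits.

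- They concern one square block in a square matrix, with finitely valued weights.
- Theorems 1 and 3 assume independent noise, and the transfer to sample correlations needs $n\gg p^{3/2}$. We have not proved the threshold for sample correlations with $n<p$.
- Below $\kappa_*$, the retained fraction of the block vanishes. We have not ruled out recovery by a further procedure from a vanishing fraction.
- Equations (1) and (2) characterize $\kappa_*$ exactly, but we have no closed form for it.

## 6 Supplementary Materials

### 6.1 Proof of Lemma 1

Constants may depend on $\nu$ and $\delta$. We treat side $1$; side $2$ is symmetric.

*Step 1: notation.* For $x\in\mathcal A$, let $A^x_{ij}=\mathbf 1\{M_{ij}=x\}/\nu(x)-1$ on free pairs, and $A^x_{ij}=0$ on fixed pairs. Then
$$\sum_x\nu(x)A^x=0,\qquad\sum_xx\nu(x)A^x=W.$$
The event $\Omega=\{\max_x\|A^x\|\le C\sqrt p\}$ fails with exponentially small probability. The error terms below are bounded, so $\Omega^c$ is negligible in their expectations.

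Let $\alpha_i^x(t)$ be the average of $A^x$ between $i$ and the active vertices of the opposite side. Let $\gamma^x(t)$ be its average over $S_1(t)\times S_2(t)$. When superscripts are omitted, $|\cdot|$ denotes the maximum over them. On $\Omega$, we have $|\gamma|\le Cp^{-1/2}$ for $t\le t_\delta$.

Let $\mathcal F_t$ be generated by the fixed weights, the vertices $j_0,\dots,j_{t-1}$ with all their weights, and the vectors $\alpha_i(t)$ of the active vertices. This is a filtration, and $j_t$ is $\mathcal F_t$-measurable. Write $\mathbb E_t$ for conditional expectation.

Two arrays of free active weights with the same vectors $\alpha_i(t)$ have the same probability and produce the same run up to step $t$. Hence, given $\mathcal F_t$, the array is uniform subject to these vectors.

*Step 2: switching.* Let $t<t_\delta$, $j=j_t\in V_2$ and $i\in S_1(t)\setminus\{j\}$. Put $s_{it}=|\alpha_i|+|\alpha_j|+|\gamma|$. Suppose first that $(i,j)$ is free. With averages taken over active null vertices $i'\in V_1$ and $j'\in V_2$, define
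$$N^{xy}=\operatorname*{avg}_{i',j'}\,(1+A^y_{ij'})(1+A^y_{i'j})(1+A^x_{i'j'}),$$
$$\varepsilon_{it}=\max_{x,y}|N^{xy}-1-\alpha_i^y-\alpha_j^y-\gamma^x|+|\gamma|s_{it}+1/p.$$

On the pairs $(ij,ij',i'j,i'j')$, replacing the pattern $(x,y,y,x)$ by $(y,x,x,y)$ preserves every vector $\alpha$. Therefore, for $F=1$ or $F=W_{lj}$ with $l\in S_1(t)\setminus\{i,j\}$,
$$\mathbb E_t[F(1+A^x_{ij})N^{xy}]=\mathbb E_t[F(1+A^y_{ij})N^{yx}]+O(1/p).\tag{10}$$
The last term accounts for coincidences among the vertices.

Take $F=1$, put $e^x=\mathbb E_tA^x_{ij}$, and average (10) over $y\sim\nu$. This gives
$$(1+e^x)(1+\gamma^x)=1+\alpha_i^x+\alpha_j^x+\sum_y\nu(y)e^y\gamma^y+O(\mathbb E_t\varepsilon_{it}).$$
Since $e$ is bounded, we first obtain $|e|=O(s_{it}+\mathbb E_t\varepsilon_{it})$. Substituting this back yields
$$\mathbb E_tA^x_{ij}=\alpha_i^x+\alpha_j^x-\gamma^x+O(\mathbb E_t\varepsilon_{it}).\tag{11}$$

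The same averaging with $F=W_{lj}$ gives $\mathbb E_t[W_{lj}A^x_{ij}]=O(s_{it}+\mathbb E_t\varepsilon_{it})$. Together with $W_{ij}^2=1+\sum_xx^2\nu(x)A^x_{ij}$, this shows that
$$\operatorname{Cov}(W_{ij},W_{lj}\mid\mathcal F_t)=\mathbf 1\{i=l\}+O(s_{it}+\mathbb E_t\varepsilon_{it}).\tag{12}$$

If $(i,j)$ is fixed, define $\varepsilon_{it}=s_{it}$, so that (11) still holds. This case occurs at no more than $k$ steps.

*Step 3: the errors.* Let $\pi_i^x$ be the contribution of planted vertices to $\alpha_i^x$. Let $r_i$, $r_j$ and $r_{ij}$ be the averages of $A^y_{ij'}A^x_{i'j'}$, $A^y_{i'j}A^x_{i'j'}$ and $A^y_{ij'}A^y_{i'j}A^x_{i'j'}$, respectively. Expanding $N^{xy}$ gives, on $\Omega$ and for free pairs,
$$\varepsilon_{it}\le C\Big\{|\alpha_i||\alpha_j|+\Big(\frac kp+\frac1{\sqrt p}\Big)s_{it}+|\pi_i|+|\pi_j|+|r_i|+|r_j|+|r_{ij}|+\frac{\sqrt k}p\Big\}.\tag{13}$$
The vectors $(\pi_i)_i$, $(r_i)_i$ and $(r_{ij})_i$ are normalized products of one, two and three of the matrices $A^x$ with coordinate projections. At each step, the norm bound therefore gives
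$$\sum_i|\pi_i|^2\le Ck/p,\qquad\sum_i(|r_i|^2+|r_{ij}|^2)\le C/p.\tag{14}$$
Moreover, $\pi_i=0$ for planted $i$.

For the excluded vertices we use the Rademacher–Menshov argument. For any nested coordinate projections $P_t$, any matrix $L$ and any vector $v$,
$$\sum_j\max_t(LP_tv)_j^2\le C\log^2p\,\|L\|^2\|v\|^2.\tag{15}$$
To see this, write each $P_t$ as a sum of $O(\log p)$ dyadic blocks $P_D$. By Cauchy–Schwarz, the left side is at most $C\log p\sum_D\|LP_Dv\|^2$, and each coordinate lies in $O(\log p)$ blocks. Applying this twice bounds the analogous sum for $LP_tL'P'_tv$ by $C\log^4p\,\|L\|^2\|L'\|^2\|v\|^2$.

These inequalities are deterministic, so they apply to the actual exclusion order. Each vertex is excluded only once. Hence, on $\Omega$,
$$\sum_t|\alpha_{j_t}|^2\le C\log^2p,\qquad\sum_t|\pi_{j_t}|^2\le\frac{Ck\log^2p}p,\qquad\sum_t|r_{j_t}|^2\le\frac{C\log^4p}p.\tag{16}$$

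Let $\sum'_t$ denote the sum over the steps of Step 2 that precede the first time at which $|\alpha_i|>p^{-1/2}\log^2p$. For $J=I_1$ or $J=V_1\setminus I_1$, (13), (14), (16) and Cauchy–Schwarz give
$$\frac1{|J|}\sum_{i\in J}\mathbb E\sum\nolimits'_t\varepsilon_{it}\le C\Big(\log^3p+\frac{k\log^2p}{\sqrt p}+\sqrt k\log p+\sqrt{p/k}\Big)=o(\sqrt p).\tag{17}$$
The fixed pairs are covered by the two middle terms. Without the cutoff, the same bounds give
$$\mathbb E\sum_t\max_i\varepsilon_{it}\le C(\sqrt p\log p+k)=o(p).\tag{18}$$

*Step 4: the Brownian limit.* Excluding $j\in V_2$ changes $\alpha_i$ by $(\alpha_i-A_{ij})/(m_2-1)$. Excluding a row in the bipartite model leaves it unchanged. By (11), while $i$ is active,
$$\alpha_i(t)=\alpha_i(0)+g(t)+\mathcal M_i(t)+O\Big(\frac1p\sum_{t'<t}\mathbb E_{t'}\varepsilon_{it'}\Big).\tag{19}$$
Here $g$ is the sum of the increments $(\gamma-\alpha_j)/(m_2-1)$, which do not depend on $i$. The martingale $\mathcal M_i$ has increments $-(A_{ij}-\mathbb E_tA_{ij})/(m_2-1)=O(1/p)$. By (16), $|g|\le Cp^{-1/2}\log p$ on $\Omega$.

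Azuma's inequality, (18) and (19) give $\max_{i,t}|\alpha_i(t)|=o_P(1)$. This proves the last assertion of the lemma.

Now choose $i$ uniformly from $J$. Then $\sqrt p\,|\alpha_i(0)|$ and $\sqrt p\max_t|\mathcal M_i(t)|$ are $O_P(1)$. By (17) and (19), the cutoff is reached with probability $o(1)$. The last term of (19) is therefore $o_P(p^{-1/2})$, uniformly in $t$.

Put $\Gamma_1=\sqrt p\sum_xx\nu(x)g^x$. Define $Z_i$ by (3) and linear interpolation. Once $i$ is excluded or $t_\delta$ is reached, continue it with independent Brownian increments. For planted $i$, the path also contains the block noise $\sqrt p\,(BP_t\mathbf 1)_i/m_2$, where $P_t$ projects onto the active planted vertices. By (15), its maximum has mean square at most $C\log^2p\,\|B\|^2/p=o_P(1)$ over $i\in I_1$.

Take a uniformly chosen pair $i\ne l$ in $J$. Up to uniform $o_P(1)$ errors, $(Z_i,Z_l)$ is a martingale indexed by the exclusions on side $2$. It has the following properties.

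- Its initial value converges to a pair of independent standard normal variables.
- Its increments are $O(p^{-1/2})$, or Gaussian with variance $O(1/p)$.
- By (12), (16) and (17), its predictable covariance at time $u=p/m$ is $\sum_{m'=m}^{p-1}p/m'^2=u-1+o(1)$ times the identity, plus $o_P(1)$.

The martingale functional central limit theorem shows that $(Z_i,Z_l)$ converges to two independent copies of $Z$. For each bounded continuous functional, the empirical average over $J$ therefore has the correct limiting mean and vanishing variance. $\square$

### 6.2 Proof of Lemma 2

The relation $f\succ g$ says that there are no $z<z'$ with $f(z)<g(z)$ and $f(z')>g(z')$. This property passes to pointwise limits.

It also gives $z_0\in[-\infty,\infty]$ with $f\ge g$ to its left and $f\le g$ to its right. If $z_0$ is infinite, the claim about convolution is immediate. Otherwise, for a Gaussian density $q$, the function
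$$z\mapsto\int(f-g)(y)\,\frac{q(z-y)}{q(z-z_0)}\,dy$$
is nonincreasing, which proves the claim.

Finally, suppose that $\min(f(z),c)<\min(g(z),c')$. Then $f(z)<c'$ and $f(z)<g(z)$. For $z'\ge z$, it follows that $f(z')\le\min(g(z'),c')$. $\square$

### 6.3 Proof of Lemma 3

Only the bipartite model needs a proof. Work along a subsequence on which Lemma 1 holds almost surely and $\|W\|\le C\sqrt p$. If the assertion fails, we may assume by symmetry that $r_t=m_2(t)/m_1(t)$ exceeds $1+2c$ by time $t_\delta$, for some $c>0$. Fix $\epsilon>0$ with
$$2\epsilon<\delta\{1-(1+c)^{-1/2}\}.\tag{20}$$

*Step 1: choice of a time.* Call $t<t_\delta$ a *record* if $r_t\ge1+c$ and $r_{t+1}>\max_{t'\le t}r_{t'}$. Every record excludes a row. Since $r_t$ moves by $O(1/p)$, there are at least $c'p$ records for some $c'>0$.

By tightness, there are $L,\Delta>0$ such that at least $c'p/2$ of these rows are null, satisfy $|Z_i|\le L$, and have $Z_i(u_1(\cdot))$ varying by at most $\epsilon$ over any $\Delta p$ consecutive steps. Sort these rows by exclusion time, in windows of $\Delta p$ steps, and by the value of $Z_i$ at exclusion, in cells of width $\epsilon$. Some class has at least $\eta p$ members, where $\eta>0$ does not depend on $p$.

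Let $t$ be the first exclusion time in that class. From now on, $m_a$ and $u_a$ refer to time $t$. Define the *height* of an active vertex as $\sqrt p\,(\bar M_i(t)-\bar M_{j_t}(t))\ge0$. At least $\eta p$ null rows have height at most $2\epsilon$. Among the active null vertices of side $a$, let $\widehat T_a(h)$ be the fraction with height above $h$, and let $H_a$ be the mean height.

*Step 2: comparison of heights.* View $b_a$, up to step $t$, as a barrier in the time variable $u_a(\cdot)$, taking the maximum over steps that share a value of this variable. Put $c_1=b_1(t)+2\epsilon$ and $c_2=b_2(t)$. For $0\le s\le1$, define
$$T_a(s,z)=\frac p{m_a}\,\mathbb P\big\{Z\text{ survives }b_a\text{ up to time }su_a,\ Z(su_a)>c_a+\sqrt{u_a}\,z\big\}.$$
By Brownian scaling, these are multiples of tail functions of standard Brownian motions killed at finitely many times.

Since $t$ is a record, $m_1(t')/m_1\ge m_2(t')/m_2-o(1)$ for all $t'\le t$. Time $s$ corresponds to $m_2(t')=m_2/s$ on side $1$, and to $m_1(t')=m_1/s$ on side $2$. Before killing begins, the masses are $p/m_1$ and $p/m_2$. Hence (U) and (S) give, uniformly in $s$,
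$$T_1(s,-\infty)\ge\min(1/s,\,p/m_2)-o(1),\qquad T_2(s,-\infty)\le\min(1/s,\,p/m_2)+o(1).$$
After multiplication by a factor $1+o(1)$, $T_1$ has at least as much mass as $T_2$ at every time. At $s=0$ both functions are single steps, and the first is at least as high, so $\succ$ holds. By Lemma 2, it holds at $s=1$.

By (U) and (S), uniformly in $z\ge0$,
$$T_1(1,z)=\widehat T_1(2\epsilon+\sqrt{u_1}\,z)+o(1),\qquad T_2(1,z)=\widehat T_2(\sqrt{u_2}\,z)+o(1).$$
At $z=0$, the first is at most $1-\eta+o(1)$ and the second is $1+o(1)$. The relation $\succ$ therefore gives
$$\widehat T_1(2\epsilon+\sqrt{u_1}\,z)\le\widehat T_2(\sqrt{u_2}\,z)+o(1)\qquad(z\ge0).\tag{21}$$

*Step 3: comparison of means.* The bound on $\|W\|$ shows that $\sqrt p\,\bar M_i(t)$ has bounded mean square over the active null rows. Since $\eta p$ of these rows have height at most $2\epsilon$, their heights also have bounded mean square. We may therefore integrate (21). As $u_1/u_2=1/r_t$, this gives
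$$H_1\le2\epsilon+(1+c)^{-1/2}H_2+o(1).\tag{22}$$

The mean score of the active null rows and that of the active null columns both equal the mean of $W$ on $S_1(t)\times S_2(t)$, up to $O(\sqrt k/p)$. Thus $H_1=H_2+o(1)$.

Finally, the density bound for $Z(u_2)$ gives $\widehat T_2(h)\ge1-h/(\delta\sqrt{2\pi})-o(1)$. Hence $H_2\ge\delta$ for large $p$. Together with (22), these two facts contradict (20). $\square$

### 6.4 Proof of Theorem 4

We show that $M$ coincides whp with an array satisfying Assumptions 1 and 2. Put $d=n-1$. After centering the data, $R_{ij}=\langle x_i,y_j\rangle$ for unit vectors in $\mathbb R^d$. The $x_i$ are independent and uniform on the sphere, and so are the $y_j$. Each null vector is independent of all the other vectors.

*Step 1: the free weights.* We use a second-moment comparison, as Brennan, Bresler and Huang (2021) do for signed Wishart matrices.

Let $q\le p$, and let $x,y_1,\dots,y_q$ be independent and uniform on the sphere. We claim that, whp over the $y_j$, the conditional law of $(\sqrt d\,|\langle x,y_j\rangle|)_{j\le q}$ has squared Hellinger distance $o(1/p)$ from the law of $q$ independent copies of $|\xi|$.

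Write the Gram matrix of the $y_j$ as $\mathrm{Id}+\Delta$. Standard bounds give
$$\|\Delta\|^2=O_P(p/d),\qquad\max_{j,l}\Delta_{jl}^2=O_P(\log p/d),\qquad\sum_{j,l}\Delta_{jl}^4=O_P(p^2/d^2).$$
The signed vector has the law of $(\mathrm{Id}+\Delta)^{1/2}\zeta$, where $\zeta$ consists of the first $q$ coordinates of $\sqrt d\,x$.

The density of $\zeta$ is proportional to $(1-\|\zeta\|^2/d)^{(d-q-2)/2}$, and $\|\zeta\|^2/d$ has the $\mathrm{Beta}(q/2,(d-q)/2)$ law. By the Gaussian logarithmic Sobolev inequality, its Kullback–Leibler divergence from $N(0,\mathrm{Id})$ is at most
$$\frac12\,\mathbb E\,\frac{\|\zeta\|^2(q+2-\|\zeta\|^2)^2}{(d-\|\zeta\|^2)^2}=O(q^2/d^2)=o(1/p).$$
We may therefore take $\zeta$ to be Gaussian.

Comparing absolute values is equivalent to comparing the vectors after giving their coordinates independent random signs. Let $D$ be a diagonal matrix of such signs. A Gaussian integral gives
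$$1+\chi^2=\mathbb E_D\det\{\mathrm{Id}-(\Delta D)^2\}^{-1/2}=\mathbb E_De^{\Lambda_1+\Lambda_2},$$
where $\Lambda_1=\frac12\operatorname{tr}(\Delta D)^2$ and $\Lambda_2=\sum_{r\ge2}\operatorname{tr}(\Delta D)^{2r}/(2r)$.

The variable $\Lambda_1$ is a centered quadratic form in the signs. The Hanson–Wright bound gives $\log\mathbb E_De^{2\Lambda_1}\le C\sum\Delta_{jl}^4$.

Changing one sign changes $\Lambda_2$ by at most $C\|\Delta\|^4$. The bounded-differences inequality gives $\log\mathbb E_De^{2\Lambda_2}\le2\mathbb E_D\Lambda_2+Cp\|\Delta\|^8$. Only closed walks that visit every vertex an even number of times contribute to $\mathbb E_D\Lambda_2$. Separating $r=2$, $r=3$ and $r\ge4$, we obtain
$$\mathbb E_D\Lambda_2\le C\Big(\sum\Delta_{jl}^4+p^3\max\Delta_{jl}^6+p\|\Delta\|^8\Big).$$
All these terms are $o_P(1/p)$, because $d\gg p^{3/2}$. Cauchy–Schwarz now proves the claim.

Apply the claim to the null rows, conditionally on all other vectors. Then apply it to the null columns, restricted to the planted rows, conditionally on the planted vectors. Squared Hellinger distance is subadditive over independent copies. So, up to $o(1)$ in total variation, the free weights are independent, have a common law, and are independent of the block. This gives Assumption 1.

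*Step 2: the block.* Put $\mu=\mu_w(\sqrt d\,\rho)$, so that $k\mu/\sqrt p\to\kappa$. Write the centered data as $d$ independent observations. Except with probability $O(1/d)$,
$$\sqrt d\,R_{ij}=d^{-1/2}\sum_{s\le d}X_{si}Y_{sj}+O(d^{-1/2}\log d).$$
For up to four distinct pairs $(i,j)$ in the block, the products $X_iY_j$ have covariance matrix $\mathrm{Id}+O(\rho^2)$. By the multivariate Berry–Esseen theorem, the corresponding $\sqrt d\,R_{ij}$ have the rectangle probabilities of independent $N(\pm\sqrt d\rho,1)$ variables, up to $O(d^{-2/5})$.

Hence a product of four entries of $B$ has mean $O(d^{-2/5})$ whenever some entry occurs in it exactly once. It follows that
$$\mathbb E\|B\|^4\le\mathbb E\operatorname{tr}(BB^\top)^2\le C(k^3+k^4d^{-2/5})=O(p^{3/2}),$$
$$\sum_i\mathbb E\Big(\sum_jB_{ij}\Big)^4\le C(k^3+k^5d^{-2/5})=o(p^2).$$
The column sums satisfy the same bound. This gives Assumption 2. $\square$
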